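# A SHARP LOWER BOUND FOR STRONG APPROXIMATION IN A LONGITUDINAL REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $n$ random curves are observed with error at $N_1,\dots,N_n$ independent random times, and let $M=\sum_iN_i$. We assume finitely many Gaussian principal component scores, Hölder continuous model functions, and nondegenerate errors with exponential moments. The best uniform approximation of the cumulative residual process by a Gaussian process then has error of exact order $\log M+M^{-3/2}\sum_iN_i^2$ in probability. The lower bound applies to Gaussian processes with any mean and covariance. With $N$ visits per subject, the Hungarian rate $\log M$ is attainable if and only if $N=O(n\log^2n)$. With iid visit numbers of finite mean, it is attainable conditionally on them if and only if $P(N_1>t)=O\{t^{-4/3}(\log t)^{2/3}\}$. For a Lipschitz mean and curves of positive variance, we also determine the visit numbers for which the spline confidence band of Ma, Yang, and Carroll (2012), with known variance functions, is asymptotically exact.

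*Key words and phrases:* Confidence band, functional data, Hungarian embedding, longitudinal data, lower bound, quadratic variation, strong approximation.

## 1. Introduction

Simultaneous inference for a mean curve has been developed for sparse data by Ma, Yang, and Carroll (2012) and Zheng, Yang, and Härdle (2014), for dense data by Cao, Yang, and Todem (2012), and across both regimes by Cai and Hu (2024) and Lou and Wu (preprint). The effect of the number of visits on estimation is described by Cai and Yuan (2011) and Zhang and Wang (2016). We ask how it affects the Gaussian approximation on which such inference rests.

We use the model of Ma, Yang, and Carroll (2012), hereafter MYC:
$$Y_{ij}=m(X_{ij})+\xi_i^{\rm T}\phi(X_{ij})+\sigma(X_{ij})\varepsilon_{ij},\qquad 1\le j\le N_i,\ 1\le i\le n. \tag{1.1}$$
Here $\xi_i$ is a standard normal vector of $\kappa$ scores, $\phi=(\phi_1,\dots,\phi_\kappa)^{\rm T}$, and the visit times $X_{ij}$ are iid on $[0,1]$. The stochastic error of a pooled kernel or spline smoother is an integral against the cumulative residual process
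$$S(x)=\sum_{i=1}^n\sum_{j=1}^{N_i}\{Y_{ij}-m(X_{ij})\}I(X_{ij}\le x).$$

MYC point out that the Hungarian embedding used for independent data is not available in this model. They work conditionally on the design, and they assume that the $N_i$ are iid with sub-Gaussian tails. This leaves two questions. How accurate can an embedding of $S$ be? How far can the assumption on the $N_i$ be relaxed?

For $M$ independent scalar observations with exponential moments, Komlós, Major, and Tusnády (1975) and Sakhanenko (1984) obtained error $O(\log M)$. Its optimality goes back to Bártfai (1966) and Erdős and Rényi (1970). When the $N_i$ are equal and fixed, $S$ is an empirical process of subject-level vectors. General couplings for multivariate empirical processes include those of Rio (1994), Dedecker, Merlevède, and Rio (2014), and Cattaneo and Yu (2024), whose bounds lose a power of $n$ outside special cases. See Cattaneo, Masini, and Underwood (2026) for recent developments, and Beck (1985) for lower bounds with multivariate index sets. We know of no earlier result that identifies the dependence on the $N_i$.

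In this paper we show that, under Assumptions (C1) and (C2) below, the optimal error for arbitrary $N_1,\dots,N_n$ is of order
$$\rho=\log M+\frac{\sum_{i=1}^nN_i^2}{M^{3/2}},\qquad M=\sum_{i=1}^nN_i. \tag{1.2}$$
Thus the Hungarian rate holds for sparse data, and fails for data that are very dense or very unbalanced. The second term does not come from the large local increments behind the classical lower bound. It arises because $S$ has a random quadratic variation, which a Gaussian process can imitate only down to a certain resolution.

Section 2 states the lower bound, the matching upper bound, and the limiting coverage of the MYC band. Section 3 gives the decomposition that explains (1.2). Section 4 treats balanced designs and random visit numbers, and Section 5 discusses the assumptions. Proofs are in the Appendix.

## 2. Main Results

We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, and $|\cdot|$ for the Euclidean or operator norm. The increment of a function $y$ over an interval $I$ is $y(I)$. All processes have right-continuous paths with left limits. A coupling of two processes is a pair with the same marginal laws, defined on one probability space. Except in Section 4 and the proofs of its corollaries, the $N_i$ are arbitrary nonrandom positive integers.

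Our assumptions are the following.

(C1) *The number $\kappa$ is finite and $\phi\not\equiv0$. The functions $\phi_k$, $\sigma$ and the density $f$ are Hölder continuous of order $1/2$ on $[0,1]$, with $0<c_f\le f\le C_f$ and $0<c_\sigma\le\sigma\le C_\sigma$.*

(C2) *All the variables $\xi_i,X_{ij},\varepsilon_{ij}$ are independent. Each $\xi_i$ is $N(0,I_\kappa)$, each $X_{ij}$ has density $f$, and $E\varepsilon_{ij}=0$, $E\varepsilon_{ij}^2=1$, $E\exp(|\varepsilon_{ij}|/C_\varepsilon)\le2$.*

Assumption (C1) asks for less smoothness than MYC do. The exponential moment in (C2) is more than they require, and we return to it in Section 5. Constants $c,C$ may change from line to line. They depend only on $f,\sigma,\phi,C_\varepsilon$ and on parameters shown as subscripts, never on $n$ or the $N_i$. Let $\Gamma$ be the centered Gaussian process with the covariance of $S$.

**Theorem 1.** *Under* (C1) *and* (C2), *there are constants $c>0$ and $M_0$ with the following property. If $M\ge M_0$, then for every Gaussian process $G$, with any mean and covariance, and for every coupling of $S$ and $G$,*
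$$P(\|S-G\|_\infty>c\rho)\ge c.$$

**Theorem 2.** *Under* (C1) *and* (C2), *for every $\eta>0$ there is a constant $C_\eta$ such that, whenever $M\ge2$, some coupling of $S$ and $\Gamma$ satisfies*
$$P(\|S-\Gamma\|_\infty>C_\eta\rho)\le\eta.$$

We next consider the band. Divide $[0,1]$ into $K$ equal intervals $\chi_J$. For $x\in\chi_J$, let $\widehat m(x)$ be the average of the $Y_{ij}$ with $X_{ij}\in\chi_J$. With $\sigma_Y^2=|\phi|^2+\sigma^2$, put
$$\sigma_n^2(x)=\Big(M\int_{\chi_J}f\Big)^{-2}\Big\{M\int_{\chi_J}\sigma_Y^2f+\sum_{i}N_i(N_i-1)\Big|\int_{\chi_J}\phi f\Big|^2\Big\}.$$
This is formula (2.3) of MYC with sample moments of the $N_i$ in place of population moments. For $0<\alpha<1$, their band is $\widehat m(x)\pm\sigma_n(x)Q_K(\alpha)$, where $a_K=(2\log K)^{1/2}$ and
$$Q_K(\alpha)=a_K-\frac{\log(2\pi a_K^2)}{2a_K}-\frac{\log\{-\frac12\log(1-\alpha)\}}{a_K}.$$

(C3) *The function $m$ is Lipschitz, and $|\phi(x)|>0$ for all $x$. As $M\to\infty$, $M\log M=o(K^3)$ and $K=o(M/\log^3M)$.*

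Let $u=\phi f^{1/2}/\sigma_Y$ and $\zeta\sim N(0,I_\kappa)$. Define $\mathcal C(\infty)=1$ and, for $0\le\gamma<\infty$,
$$\mathcal C(\gamma)=E(1-\alpha)^{\Xi_\gamma},\qquad \Xi_\gamma=\int_0^1e^{-\gamma|u(x)|^2}\cosh\{(2\gamma)^{1/2}u(x)^{\rm T}\zeta\}\,dx.$$

**Theorem 3.** *Under* (C1)–(C3), *suppose that*
$$\gamma_n=\frac{\log K}{KM}\sum_{i=1}^nN_i^2\to\gamma\in[0,\infty].$$
*Then the probability that the band covers $m$ on $[0,1]$ tends to $\mathcal C(\gamma)$. This limit equals $1-\alpha$ if $\gamma=0$, and is strictly larger otherwise.*

Mixed extreme value limits of this type are due to Mittal and Ylvisaker (1975) for stationary Gaussian sequences.

## 3. Decomposition

The scores affect the conditional mean and covariance of $S$ only through
$$\zeta=\frac{1}{M\delta}\sum_iN_i\xi_i\quad\text{and}\quad\Sigma=\sum_iN_i\xi_i\xi_i^{\rm T},\qquad\text{where }\ \delta^2=\frac{\sum_iN_i^2}{M^2}\le1.$$
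The vector $\zeta$ is exactly $N(0,I_\kappa)$, and $E|\Sigma/M-I_\kappa|^2\le\kappa(\kappa+1)\delta^2$. One may regard $\delta^{-2}$ as an effective number of subjects. In this notation, $\rho=\log M+M^{1/2}\delta^2$.

Let $\Phi(x)=\int_0^x\phi f$. Take standard Brownian motions $\mathbf B$ in $R^\kappa$ and $B_0$ in $R$, independent of each other and of the scores, and set
$$Z_\Sigma(x)=\int_0^xf^{1/2}\big(\phi^{\rm T}\Sigma^{1/2}d\mathbf B+M^{1/2}\sigma\,dB_0\big),\qquad H_\Sigma=Z_\Sigma-\Phi^{\rm T}\Sigma^{1/2}\int_0^1f^{1/2}d\mathbf B. \tag{3.1}$$
Given the scores, $Z_\Sigma$ has independent increments, and $H_\Sigma$ is Gaussian with covariance
$$\int_0^{x\wedge x'}(\phi^{\rm T}\Sigma\phi+M\sigma^2)f-\Phi(x)^{\rm T}\Sigma\,\Phi(x'). \tag{3.2}$$
This is the conditional covariance of $S$, whose conditional mean is $M\delta\Phi^{\rm T}\zeta$. Write $Z_0,H_0$ for the processes with $\Sigma$ replaced by $MI_\kappa$. We compare
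$$\widetilde S=M\delta\,\Phi^{\rm T}\zeta+H_\Sigma\qquad\text{and}\qquad\Gamma=M\delta\,\Phi^{\rm T}\zeta+H_0. \tag{3.3}$$
The second process is a version of $\Gamma$, by the law of total covariance. The following three propositions assume (C1), (C2) and $M\ge2$.

**Proposition 1.** *For every $\eta>0$, some coupling satisfies $P(\|S-\widetilde S\|_\infty>C_\eta\log M)\le\eta$.*

Thus $S$ is always close to a mixture of Gaussian processes. The second term of $\rho$ is the price of removing the mixing.

**Proposition 2.** *Let $\Sigma$ be a nonrandom positive semidefinite matrix with $|\Sigma/M-I_\kappa|\le d$. For every $\eta>0$, some coupling satisfies $P(\|H_\Sigma-H_0\|_\infty>C_\eta M^{1/2}d^2)\le\eta$.*

**Proposition 3.** *Every coupling satisfies $P(\|\widetilde S-\Gamma\|_\infty>cM^{1/2}\delta^2)\ge1/120$.*

Driving $H_\Sigma$ and $H_0$ by the same Brownian motions gives only the bound $M^{1/2}d$. However, a relative change $d$ in variance cannot be detected from far fewer than $d^{-2}$ increments. The paths can therefore be made to agree on a grid with spacing of order $d^2$. Between grid points they fluctuate by about $M^{1/2}d$, and they differ by a fraction $d$ of that amount. Proposition 3 shows that nothing more can be gained.

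## 4. Examples

We say that the Hungarian rate is attainable if $\|S-G\|_\infty=O_p(\log M)$ as $n\to\infty$, for some Gaussian processes $G$ and some couplings. When the $N_i$ are random, they are independent of the variables in (C2), and $G$ is required to be Gaussian conditionally on them. Assumptions (C1) and (C2) are in force.

**Corollary 1.** *If $N_1=\dots=N_n=N$, then $\rho=\log(nN)+(N/n)^{1/2}$. The Hungarian rate is attainable if and only if $N=O(n\log^2n)$.*

**Corollary 2.** *Let the $N_i$ be iid copies of $N$, with $EN<\infty$. The Hungarian rate is attainable if and only if*
$$P(N>t)=O\{t^{-4/3}(\log t)^{2/3}\},\qquad t\to\infty. \tag{4.1}$$
*If $EN^2<\infty$, this rate is also attained by the unconditionally Gaussian process with the unconditional covariance of $S$.*

**Corollary 3.** *Let the $N_i$ be as in Corollary 2, let $m$ be Lipschitz, and let $|\phi|>0$ on $[0,1]$. Take $K=\lfloor c_0M^{1/3}\log n\rfloor+1$ with $c_0>0$, as MYC do. The coverage of the band in Section 2 tends to $1-\alpha$ if and only if $P(N>t)=o(t^{-3/2})$.*

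So the sub-Gaussian condition on $N$ can be weakened to a tail $o(t^{-3/2})$ for this band, and no further among laws with a finite mean. For tail exponents in $[4/3,3/2]$, the Hungarian rate is still attainable but the band is conservative. For tail exponents in $(1,4/3)$, the embedding itself fails.

## 5. Discussion

Because $\Gamma$ is continuous and $S$ jumps by each residual, a logarithmic rate requires light-tailed errors. Suppose instead that $\sup_{i,j}E|\varepsilon_{ij}|^r<\infty$ for some $r>2$. Lemma A.1(ii), applied conditionally on the design, replaces the errors by Gaussian ones at cost $O_p(M^{1/r})$. Theorem 2 and Proposition 1 then hold with this extra term. The proof of Theorem 3 is unchanged if $K=o(M^{1-2/r}/\log M)$. In particular, Corollary 3 holds for $r>3$, whereas the assumptions of MYC force $r>6$.

Theorem 1 concerns the whole process $S$, and a single statistic may admit a better approximation. Theorem 3 treats $f$, $\sigma$ and $\phi$ as known. We have not determined the rate for infinite $\kappa$, non-Gaussian scores, or vanishing measurement error.

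## Appendix

### A.1. Preliminaries

Let $W(U,V)$ be the infimum of $E\|U-V\|_\infty$ over couplings. Couplings with a common marginal can be glued. They can also be built conditionally, since the optimal cost between two mixtures is at most the mixture of the optimal costs (Villani (2009, Chapter 1 and Theorem 4.8)). The latter fact applies because the uniform distance is lower semicontinuous in the Skorokhod topology. In particular, $W$ satisfies the triangle inequality, and $W(U+R,V+R)\le W(U,V)$ for an independent process $R$.

**Lemma A.1.** (Sakhanenko (1984, 1985)) *Let $\eta_1,\dots,\eta_M$, $M\ge2$, be independent and centered. In each case below, they can be coupled with independent centered normal variables $\eta_t^*$ of the same variances so that $D^*=\max_k|\sum_{t\le k}(\eta_t-\eta_t^*)|$ obeys the stated bound.*

(i) *If $E\eta_t^2\ge1/A$ and $Ee^{|\eta_t|/A}\le2$ for all $t$, then $ED^*\le C_A\log M$.*

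(ii) *If $r>2$, then $E(D^*)^r\le C_r\sum_tE|\eta_t|^r$.*

The next lemma combines the dyadic scheme of Komlós, Major, and Tusnády (1975) with Gaussian interpolation and integration by parts. For related uses of Stein's method in coupling, see Chatterjee (2012) and Bonis (2020).

Let $\mathcal H\subset L^2(0,1]$ consist of the functions that are constant on the dyadic intervals of length $2^{-L}$, $L\ge1$. Put $\mathcal Jy(x)=\int_0^xy$.

**Lemma A.2.** *Let $v>0$ and $p\ge\max(L,\log M)$. Let $y_1,\dots,y_M$ be independent centered elements of $\mathcal H$ with $\|y_t\|_2^2\le v/p$. Let $y_t'$ be independent copies, let $E'$ denote expectation over the copies, and put*
$$w_t=|y_t|+|y_t'|,\qquad D=\sup_x\sum_tE'\{\|w_t\|_1^2w_t(x)\}.$$
*Let $\widetilde y$ be centered Gaussian with the covariance of $\sum_ty_t$, and let $g$ be standard Gaussian in $\mathcal H$, all independent. Then, with $C$ absolute,*
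$$W\Big\{\mathcal J\Big(\sum_ty_t+v^{1/2}g\Big),\ \mathcal J(\widetilde y+v^{1/2}g)\Big\}\le\frac{Cp\,ED}{v}.$$

**Proof.** By scaling, take $v=1$. Put $U_\tau=\tau\sum_ty_t+(1-\tau^2)^{1/2}\widetilde y+g$. By Kantorovich duality, it suffices to bound $EF(U_1)-EF(U_0)$ for $F$ satisfying $|F(y)-F(y')|\le\|\mathcal J(y-y')\|_\infty$. After mollifying, we may assume that all derivatives of $F$ are bounded.

Gaussian integration by parts in $\widetilde y$ gives
$$\frac d{d\tau}EF(U_\tau)=\sum_tE\{\nabla F(U_\tau)[y_t]-\tau\nabla^2F(U_\tau)[y_t',y_t']\}.$$
Expand both terms around $U_\tau-\tau y_t$, which is independent of $(y_t,y_t')$. The first-order term has mean zero and the second-order terms cancel. With $a=s\tau y_t$, the derivative equals
$$\tau^2\sum_t\int_0^1E\big\{s\nabla^3F(U_\tau-a)[y_t,y_t,y_t]-\nabla^3F(U_\tau-a)[y_t,y_t',y_t']\big\}ds. \tag{A.1}$$

Let $P_l$ average over dyadic intervals of length $2^{-l}$, with $P_{-1}=0$, and let $\Delta_l=P_l-P_{l-1}$. A symmetric trilinear form $T$ on $\mathcal H$ telescopes as
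$$\begin{aligned}T[z_1,z_2,z_3]=\sum_{l=0}^L\big\{&T[\Delta_lz_1,P_lz_2,P_lz_3]+T[\Delta_lz_2,P_{l-1}z_1,P_lz_3]\\&+T[\Delta_lz_3,P_{l-1}z_1,P_{l-1}z_2]\big\}.\end{aligned}$$
Each resulting term of (A.1) has arguments $[\Delta_lz,b,b']$. Here $z$ is $y_t$ or $y_t'$, and each of $b,b'$ is the image of $y_t$ or $y_t'$ under $P_l$ or $P_{l-1}$. Shifting $g$ by $a$ and integrating by parts twice in $g$, we obtain
$$E\nabla^3F(U_\tau-a)[\Delta_lz,b,b']=E\Big(\nabla F(U_\tau)[\Delta_lz]\,e^{-\langle a,g\rangle-\|a\|_2^2/2}\{\langle b,g+a\rangle\langle b',g+a\rangle-\langle b,b'\rangle\}\Big). \tag{A.2}$$
Sum these terms, and average over $s$ and the copies. This writes (A.1) as $E\nabla F(U_\tau)[V_\tau]$, where $V_\tau\in\mathcal H$ depends only on $g$ and the $y_t$. Hence (A.1) is at most $E\|\mathcal JV_\tau\|_\infty$.

Let $I_l(x)$ be the dyadic interval of length $2^{-l}$ containing $x$, with $I_{-1}=I_0$. For a dyadic interval $I$, the variable $g_I=|I|^{-1/2}\int_Ig$ is standard normal. Put $\Theta_l(x)=1+|g_{I_l(x)}|+|g_{I_{l-1}(x)}|$.

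Since $\|a\|_2\le1$, both $\|b\|_2$ and $|\langle b,g+a\rangle|$ are at most $2^{l/2}\int w_t\Theta_l$, and likewise for $b'$. By the Cauchy–Schwarz inequality, the expression in braces in (A.2) has absolute value at most $2^{l+1}\|w_t\|_1\int w_t\Theta_l^2$. Also $|\mathcal J\Delta_lz(x)|\le\int_{I_{l-1}(x)}w_t$, because for $l\ge1$ the function $\Delta_lz$ integrates to zero on each interval of level $l-1$. Therefore
$$|\mathcal JV_\tau(x)|\le C\Lambda\sum_{l=0}^L\int\Theta_l^2\,\pi_{l,x},\qquad \Lambda=\exp\big(\max_t|\langle y_t,g\rangle|\big), \tag{A.3}$$
where
$$\pi_{l,x}(\cdot)=2^l\sum_tE'\Big\{\|w_t\|_1\,w_t(\cdot)\int_{I_{l-1}(x)}w_t\Big\},\qquad\int\pi_{l,x}\le2D.$$

Now condition on the $y_t$, so that the $\pi_{l,x}$ are fixed. The sum in (A.3) is at most $2D$ times an average of sums $\sum_l\Theta_l(x_l)^2$, taken with respect to a fixed probability measure on $(x_0,\dots,x_L)$.

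If one interval is chosen at each level, the corresponding $g_I$ have covariances at most $2^{-|l-l'|/2}$. Their covariance matrix thus has norm below 6, and their sum of squares is stochastically smaller than $6\chi^2_{L+1}$. By Minkowski's inequality, the sum in (A.3) has conditional $L^{2p}$ norm at most $CpD$.

The function $\mathcal JV_\tau$ is piecewise linear, so its norm is a maximum over $2^L$ points. Taking this maximum costs a factor $2^{L/(2p)}\le2$. Finally, the conditional mean of $\Lambda^{2p}$ is at most $2Me^{2p}$, so $\Lambda$ has bounded $L^{2p}$ norm. The Cauchy–Schwarz inequality gives $E\|\mathcal JV_\tau\|_\infty\le Cp\,ED$. Integration over $\tau$ completes the proof. ∎

### A.2. Proof of Theorem 2

In the next two lemmas the scores are held fixed, at values satisfying
$$\sum_iN_ie^{|\xi_i|}\le AM. \tag{A.4}$$
Number the visits $t=1,\dots,M$, with times $X_t$, errors $\varepsilon_t$, and score vectors $\xi_{(t)}$. Put $e_t=\xi_{(t)}^{\rm T}\phi(X_t)+\sigma(X_t)\varepsilon_t$.

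For a set $\mathcal T$ of visits, let $S_{\mathcal T}(x)$ be $\sum_{t\in\mathcal T}e_tI(X_t\le x)$ minus its mean. Let $\Gamma_{\mathcal T}$ be centered Gaussian with the same covariance. Set $v=M\min(1,c_\sigma^2c_f/6)$, and let $B$ be an independent Brownian motion.

**Lemma A.3.** *For every $\mathcal T$, $W(S_{\mathcal T}+v^{1/2}B,\ \Gamma_{\mathcal T}+v^{1/2}B)\le C_A\log M$.*

**Proof.** All sums are over $\mathcal T$. Let $T_t=C(1+|\xi_{(t)}|+|\varepsilon_t|)$, with $C$ so large that $T_t\ge\max(1,|e_t|)$. Then $T_t$ is independent of $X_t$. By (A.4), $\sum Ee^{2\theta T_t}\le C_AM$ for a small constant $\theta>0$.

Take $p=L=\lceil\log_2M\rceil$ and $h_t=8pT_t^2/v$. We spread each residual over an interval whose length reflects its size. If $h_t\le2$, let $A_t$ be the dyadic interval containing $X_t$ with length in $[h_t/2,h_t)$, and let $z_t$ equal $e_t/|A_t|$ on $A_t$ and zero elsewhere. If $h_t>2$, let $z_t=0$. Then $z_t\in\mathcal H$ and $\|z_t\|_2^2\le v/(4p)$, so Lemma A.2 applies to $y_t=z_t-Ez_t$.

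Put $\Omega=\sup_x\sum T_tI(|X_t-x|\le h_t)$. For each $x$,
$$E\exp\Big\{\theta\sum T_tI(|X_t-x|\le2h_t)\Big\}\le\prod\{1+4C_fE(h_te^{\theta T_t})\}\le e^{C_Ap}.$$
Since $h_t\ge2^{-L}$, a maximum over the grid $\{j2^{-L}\}$ gives $E\Omega\le C_Ap$. Moreover,
$$|e_tI(X_t\le x)-\mathcal Jz_t(x)|\le T_tI(|X_t-x|\le h_t).$$
Hence $E\|S_{\mathcal T}-\mathcal J\sum y_t\|_\infty\le2E\Omega$. At each $x$, this difference has variance at most $2C_f\sum E(T_t^2h_t)\le C_Ap$.

Take $(\Gamma_{\mathcal T},\mathcal J\widetilde y)$ jointly Gaussian, with the joint covariance of $(S_{\mathcal T},\mathcal J\sum y_t)$. By the variance bound, their expected maximal difference on the grid is at most $C_Ap$. The increments of $\Gamma_{\mathcal T}$ and $v^{1/2}B$ over an interval $I$ have variance at most $C_AM|I|$. By Dudley's entropy bound, each of these processes is within expected distance $C_Ap^{1/2}$ of its linear interpolant on the grid. The interpolant of $B$ has the law of $\mathcal Jg$.

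It remains to bound $D$. We have $E\{|z_t(x)|\mid T_t\}\le C_fT_t$, and $E'(T_t')^k\le CT_t^k$ for $k\le3$. Also $\|w_t\|_1\le C(T_t+T_t')$ and $w_t\le|z_t|+|z_t'|+2E|z_t|$. Consequently,
$$D\le C\sup_x\sum\{T_t^2|z_t(x)|+T_t^3\}\le C\Big(\frac{v\Omega}{p}+\sum T_t^3\Big).$$
Thus $ED\le C_AM$, and Lemma A.2 completes the proof. ∎

The Brownian motion in Lemma A.3 can be supplied by the measurement errors at other visits.

**Lemma A.4.** *If $|\mathcal T|\ge M/3$, there is a process $R$, independent of $B$, with $W(S_{\mathcal T},R+v^{1/2}B)\le C\log M$.*

**Proof.** Condition on the visit times and put them in increasing order. By Lemma A.1(i), the errors can be replaced by independent standard normal variables at cost $C\log M$.

Divide $[0,1]$ into $\lceil M/(C_1\log M)\rceil$ equal cells $I$, and put $V_I=\sum_{t\in\mathcal T:X_t\in I}\sigma^2(X_t)$. For $C_1$ large, Chernoff's bounds show that $E\max_IV_I\le C\log M$, and that the event $\mathcal E=\{V_I\ge v|I|\text{ for all }I\}$ has probability at least $1-1/M$.

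Given the times, let $R_1$ be piecewise linear, with independent centered normal increments of variances $(V_I-v|I|)_+$. Let $R$ be the sum of $R_1$ and the part of $S_{\mathcal T}$ due to the scores.

On $\mathcal E$, the Gaussian error process and $R_1+v^{1/2}B$ have the same conditional law at the cell endpoints. Couple them to agree there. By Lévy's maximal inequality, their largest oscillation within a cell has conditional mean at most $C(\max_IV_I\log M)^{1/2}$. Off $\mathcal E$, any coupling has conditional cost at most $CM^{1/2}$. Taking expectations proves the lemma. ∎

**Proof of Proposition 1.** Fix scores satisfying (A.4). Split the visits into two sets, each of size at least $M/3$, with independent processes $S_1,S_2,\Gamma_1,\Gamma_2$. Take $R$ from Lemma A.4 for the first set. Consecutive members of the list
$$S_1+S_2,\qquad R+v^{1/2}B+S_2,\qquad R+v^{1/2}B+\Gamma_2,\qquad S_1+\Gamma_2,\qquad\Gamma_1+\Gamma_2$$
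are within $C_A\log M$ of each other in the distance $W$. The first and third steps use Lemma A.4, and the second uses Lemma A.3.

For the fourth step, the errors contribute to $\Gamma_2$ an independent-increment component with variance density at least $Mc_\sigma^2c_f/3\ge v$. So $\Gamma_2$ is, in law, $v^{1/2}B$ plus an independent process, and Lemma A.3 applies again.

The last member of the list has the conditional law of $H_\Sigma$. By Markov's inequality, (A.4) fails with probability at most $C/A$. A second use of Markov's inequality, for the coupling error, gives the result. ∎

**Proof of Proposition 2.** By scaling, take $M=1$. Let $d_0>0$ be small, depending on $\eta$. If $d\ge d_0$, any coupling will do, since $E\|H_\Sigma\|_\infty+E\|H_0\|_\infty\le C(1+d)^{1/2}\le C_\eta d^2$.

Suppose that $0<d<d_0$. Put $\Upsilon=\Sigma-I_\kappa$, $v_0=\sigma^2f/2$, and $r=(1+2\phi^{\rm T}\Upsilon\phi/\sigma^2)^{1/2}$. The covariance (3.2) is the sum of
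$$\int_0^{x\wedge x'}|\phi|^2f-\Phi(x)^{\rm T}\Phi(x'),\qquad\int_0^{x\wedge x'}v_0-\Phi(x)^{\rm T}\Upsilon\Phi(x'),\qquad\int_0^{x\wedge x'}v_0r^2.$$
We realize these as three independent processes, and couple each with its counterpart for $\Upsilon=0$.

The first is the sum over $k$ of the covariances of $\phi_k(X)I(X\le x)$. It does not involve $\Upsilon$.

The second is the covariance of the integral of $v_0^{1/2}$ against a Gaussian noise with covariance operator $\mathrm{Id}-\sum_{k,l}\Upsilon_{kl}\psi_k\otimes\psi_l$, where $\psi_k=\phi_kfv_0^{-1/2}$. In a suitable orthonormal basis, this noise differs from white noise only in a covariance block of dimension at most $\kappa$, and there by $O(d)$. Hence the two processes can be made equal with probability at least $1-Cd$.

For the third, note that $|r-1|\le Cd$ and $|r(x)-r(x')|\le Cd|x-x'|^{1/2}$. Divide $[0,1]$ into $K=\lceil d_0^2/d^2\rceil$ equal blocks. On each block, let $\bar r$ be the value of $r$ at the left endpoint. By Doob's inequality, replacing $\int v_0^{1/2}r\,dB$ by $\int v_0^{1/2}\bar r\,dB$ has expected cost at most $CdK^{-1/2}$.

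On each block, $\int v_0^{1/2}dB$ is a Brownian motion run for a time at most $C/K$. Expand it in the Lévy–Ciesielski series, which has iid standard normal coefficients. Level 0 is the increment over the block. Level $k\ge1$ consists of $2^{k-1}$ tent functions with disjoint interiors and heights at most $CK^{-1/2}2^{-k/2}$, all vanishing at the ends of the block. Replace each coefficient $z$ at level $k\ge0$ by
$$z^*=z+(\bar r-1)[z]_k,\qquad [z]_k=\max\{-k,\min(z,k)\}.$$
The block increments do not change. The whole path therefore moves by at most $CdK^{-1/2}\sum_kk2^{-k/2}\le CdK^{-1/2}$.

Write $z^*/\bar r=z+\omega(z)$, where $\omega(z)=(1/\bar r-1)(z-[z]_k)$. By a change of variables and the identity $Ez\omega(z)=E\omega'(z)$, the Kullback–Leibler divergence of the law of $z^*$ from $N(0,\bar r^2)$ is
$$E\{\omega^2/2+\omega'-\log(1+\omega')\}\le Cd^2E\{(1+z^2)I(|z|>k)\}.$$
The sum over all coefficients and blocks is at most $Cd^2K\le Cd_0^2$. By Pinsker's inequality, the modified path can be made equal to a version of $\int v_0^{1/2}\bar r\,dB$ with probability at least $1-Cd_0$.

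Since $dK^{-1/2}\le d^2/d_0$, the proposition follows on choosing $d_0$ small and applying Markov's inequality. ∎

**Proof of Theorem 2.** With probability at least $1-C/A^2$, we have $|\Sigma/M-I_\kappa|\le A\delta$. Apply Proposition 2 to (3.3) conditionally on the scores, using an arbitrary coupling off this event. The conditional law of $H_0$ does not depend on the scores, so $M\delta\Phi^{\rm T}\zeta+H_0$ has the law of $\Gamma$. Take $A$ large, and glue this coupling to that of Proposition 1. ∎

### A.3. Proof of Theorem 1

**Proof of Proposition 3.** We use a finite-resolution form of the quadratic variation of Baxter (1956). Divide $[0,1]$ into $K$ equal cells. Let $\Pi$ project $R^K$ onto the orthogonal complement of the increment vectors of $\Phi_1,\dots,\Phi_\kappa$. For a function $y$, let $q(y)$ be the Euclidean norm of the projected vector of its increments. Then
$$|q(y)-q(y')|\le2K^{1/2}\|y-y'\|_\infty,\qquad q(\widetilde S)=q(Z_\Sigma),\qquad q(\Gamma)=q(Z_0). \tag{A.5}$$

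Given $\Sigma$, the increment vector $z$ of $Z_\Sigma$ has independent centered normal coordinates. Their variances sum to $V_\Sigma=\int(\phi^{\rm T}\Sigma\phi+M\sigma^2)f$, and each is at most $\nu=C(|\Sigma|+M)/K$. Thus, conditionally,
$$E|z-\Pi z|^2\le\kappa\nu,\qquad E(|z|-V_\Sigma^{1/2})^2\le\mathrm{var}(|z|^2)/V_\Sigma\le2\nu.$$
The same argument applies to $Z_0$, with $V_0=EV_\Sigma\le CM$. Hence
$$E\{q(\widetilde S)-V_\Sigma^{1/2}\}^2+E\{q(\Gamma)-V_0^{1/2}\}^2\le CM/K. \tag{A.6}$$

Let $\mu_k$ be the eigenvalues of the nonzero matrix $\int\phi\phi^{\rm T}f$. Then $V_\Sigma-V_0$ has the law of $\sum_{i,k}N_i\mu_k(\xi_{ik}^2-1)$. Its variance is $2M^2\delta^2\sum_k\mu_k^2$, and its fourth moment is at most 15 times its squared variance. By the Paley–Zygmund inequality, $|V_\Sigma-V_0|\ge cM\delta$ with probability at least $1/60$. On that event, since $\delta\le1$,
$$|V_\Sigma^{1/2}-V_0^{1/2}|\ge(V_0+cM\delta)^{1/2}-V_0^{1/2}\ge3c_1M^{1/2}\delta$$
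for a constant $c_1>0$.

Take $K=\lceil K_0/\delta^2\rceil$ with $K_0$ a large constant. By (A.6), both deviations appearing there are below $c_1M^{1/2}\delta$, except with probability $1/120$. Any coupling of $\widetilde S$ and $\Gamma$ can be extended to carry $\Sigma$. It then satisfies $|q(\widetilde S)-q(\Gamma)|>c_1M^{1/2}\delta$ with probability at least $1/120$. Now apply (A.5). ∎

The logarithmic term comes from an argument of Erdős–Rényi type.

**Lemma A.5.** *For large $M$, every coupling satisfies $P(\|S-\Gamma\|_\infty>c\log M)\ge1/2$.*

**Proof.** For a small constant $\lambda>0$, use $K=\lceil M/(\lambda\log M)\rceil$ equal cells $I$, and put $k=\lceil\lambda^{1/4}\log M\rceil$. By (3.1) and (3.3),
$$E\max_I|\Gamma(I)|\le C(M\log K/K)^{1/2}+CM/K\le C\lambda^{1/2}\log M. \tag{A.7}$$
The number $n_I$ of visits in $I$ is binomial. For large $M$,
$$P(n_I\ge k)\ge(c_f\lambda^{3/4}/4)^kM^{-2C_f\lambda}.$$

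The errors have mean zero, unit variance and bounded fourth moments. Hence there is $c_2>0$ with $P(\varepsilon_t>c_2)\ge c_2$ and $P(\varepsilon_t<-c_2)\ge c_2$.

Given the times and scores, the $S(I)$ are independent. If $n_I\ge k$, single out $k$ errors in the cell. With conditional probability at least $c_2^k$, they all exceed $c_2$ in absolute value and share the sign of the rest of $S(I)$. In that case $|S(I)|>c_\sigma c_2k$.

Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), so
$$P\Big\{\max_I|S(I)|\le c_\sigma c_2k\Big\}\le\prod_I\{1-c_2^kP(n_I\ge k)\}\le\exp(-KM^{-1/4})$$
when $\lambda$ is small and $M$ is large. The right side tends to zero. By (A.7), $\max_I|\Gamma(I)|$ exceeds $c_\sigma c_2k/2$ with probability at most $C\lambda^{1/4}\le1/4$. Outside these two events, $\|S-\Gamma\|_\infty>c_\sigma c_2k/4$. ∎

**Proof of Theorem 1.** We first treat $G=\Gamma$. Let $C_3$ be a large constant. If $M^{1/2}\delta^2\le C_3\log M$, use Lemma A.5. Otherwise, combine Proposition 3 with Proposition 1 for $\eta=1/240$. In both cases there is a constant $c_3>0$ such that
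$$P(\|S-\Gamma\|_\infty>c_3\rho)\ge c_3\quad\text{for every coupling.} \tag{A.8}$$

The upper bound now extends (A.8) to all Gaussian processes. Suppose that a coupling of $S$ with a Gaussian $G$ has $P(\|S-G\|_\infty>c\rho)<c$. For a positive integer $j$, take $j^2$ independent copies $(S_l,G_l)$ of this pair, and signs $s_l=\pm1$ with $\sum_ls_l=j$. Put
$$S^*=\frac1j\sum_ls_lS_l,\qquad G^*=\frac1j\sum_ls_lG_l.$$
Then $G^*$ has the law of $G$, and $\|S^*-G^*\|_\infty\le jc\rho$ except with probability $j^2c$.

The process $jS^*$ is a cumulative residual process in which each $N_i$ occurs $j^2$ times. It satisfies (C1) and (C2) with the same constants. Its Gaussian counterpart has the law of $j\Gamma$, and its rate (1.2) is at most $(1+2\log j)\rho$. Apply Theorem 2 with $\eta=c_3/2$, and fix $j$ so that $C_\eta(1+2\log j)/j\le c_3/2$. This gives a coupling with $\|S^*-\Gamma\|_\infty\le c_3\rho/2$, except with probability $c_3/2$.

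Glue the couplings of $(S,G)$, $(G^*,S^*)$ and $(S^*,\Gamma)$. We obtain
$$P\big[\|S-\Gamma\|_\infty>\{(1+j)c+c_3/2\}\rho\big]\le(1+j^2)c+c_3/2.$$
For $c=c_3/\{4(1+j^2)\}$, this contradicts (A.8). ∎

### A.4. Proofs of Theorem 3 and the Corollaries

**Proof of Theorem 3.** Write $a=a_K$ and $\tau=\gamma_n/\log K$, so that $\delta^2=\tau K/M$. Put
$$s_J^2=M\int_{\chi_J}\sigma_Y^2f+M^2\delta^2|\Phi(\chi_J)|^2,\qquad u_J=\frac{M\delta\,\Phi(\chi_J)}{s_J}.$$
Then $s_J^2\ge cM/K$ and $\mathrm{var}\,S(\chi_J)=s_J^2\{1+O(1/K)\}$.

By Bernstein's inequality and (C3), the number of visits in $\chi_J$ is its mean times $1+o_p(a^{-2})$, uniformly in $J$. The standardized bias is $O(M^{1/2}K^{-3/2})=o(1/a)$. Therefore
$$\sup_x\frac{|\widehat m(x)-m(x)|}{\sigma_n(x)}=\{1+o_p(a^{-2})\}\max_J\frac{|S(\chi_J)|}{s_J}+o_p(1/a).$$
By Proposition 1 and (C3), replacing $S$ by $\widetilde S$ changes the maximum by $o_p(1/a)$. Replacing $H_\Sigma$ by $Z_\Sigma$ changes it by $O_p(K^{-1/2})$. It remains to study
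$$T^*=\max_J|\omega_Jg_J+u_J^{\rm T}\zeta|,\qquad\omega_J^2=(1-|u_J|^2)\{1+O_p(\delta)\}.$$
Here the $g_J$ are iid standard normal and independent of the scores, and the remainder is uniform in $J$.

Suppose that $\gamma<\infty$. Then $\delta=o(a^{-2})$, so we may take $\omega_J^2=1-|u_J|^2$. Also $au_J=(2\gamma)^{1/2}u(x)+o(1)$, uniformly in $J$ and $x\in\chi_J$. Since $KP\{|g_J|>Q_K(\alpha)\}\to-\log(1-\alpha)$, Mills' ratio gives
$$KP\{|\omega_Jg_J+u_J^{\rm T}\zeta|>Q_K(\alpha)\mid\zeta\}=-\log(1-\alpha)\,e^{-\gamma|u(x)|^2}\cosh\{(2\gamma)^{1/2}u(x)^{\rm T}\zeta\}+o(1),$$
with the same uniformity. This remains true if the threshold changes by $o(1/a)$. Multiplying the complementary probabilities over $J$ and averaging over $\zeta$ gives $\mathcal C(\gamma)$. We have $E\Xi_\gamma=1$, and $\Xi_\gamma$ is nonconstant when $\gamma>0$. Jensen's inequality then shows that $\mathcal C(\gamma)>1-\alpha=\mathcal C(0)$.

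Suppose that $\gamma=\infty$, and put $\bar\tau=\min(\tau,1)$. Then $a^2\bar\tau\to\infty$ and $\delta=o(\tau)$. Since $|u|$ is bounded away from zero, $1-|u_J|^2\le(1+c\tau)^{-1}$. Hence $\max_J\omega_J\le1-c\bar\tau$ with probability tending to one. Also $|u_J|^2\le C\bar\tau$ and $\max_J|g_J|=Q_K(\alpha)+O_p(1/a)$. Thus
$$a\{T^*-Q_K(\alpha)\}\le O_p(1)-ca^2\bar\tau+Ca\bar\tau^{1/2}|\zeta|\to-\infty$$
in probability, and the coverage tends to one. ∎

**Proof of Corollaries 1 and 2.** By Theorems 1 and 2, applied conditionally on the $N_i$, the Hungarian rate is attainable exactly when $\rho=O_p(\log M)$. Corollary 1 follows at once.

In Corollary 2, $M/n\to EN$. The condition becomes $\sum_iN_i^2=O_p(t_n^2)$, with $t_n=n^{3/4}(\log n)^{1/2}$. If it holds, then $\max_iN_i=O_p(t_n)$, so $nP(N>At_n)$ is bounded for some $A$. This gives (4.1). Conversely, (4.1) implies, for $A\ge1$,
$$nP(N>At_n)\le C/A,\qquad nE\{N^2I(N\le At_n)\}\le C_At_n^2,$$
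with constants depending on the law of $N$. The condition follows by truncation.

Finally, let $EN^2<\infty$. Then $\sum_iN_i^2/(nEN^2)\to1$, so the conditional law of $M\delta\zeta$ approaches $N(0,nEN^2I_\kappa)$ in total variation. Moreover, $H_0$ is $M^{1/2}$ times an independent process with a fixed law, and $M^{1/2}-(nEN)^{1/2}=O_p(1)$. Making both replacements in (3.3) gives the unconditional Gaussian process, at an extra cost $O_p(1)$. ∎

**Proof of Corollary 3.** Assumption (C3) holds almost surely. The function $\mathcal C$ is continuous on $[0,\infty]$, because $\Xi_\gamma\to0$ as $\gamma\to\infty$. By Theorem 3 and a subsequence argument, the coverage is $E\mathcal C(\gamma_n)+o(1)$. It therefore tends to $1-\alpha$ exactly when $\gamma_n=o_p(1)$, that is, when $\sum_iN_i^2=o_p(n^{4/3})$.

This forces $nP(N>n^{2/3})\to0$, which is the stated tail condition. Conversely, the tail condition gives both $nP(N>n^{2/3})\to0$ and $nE\{N^2I(N\le n^{2/3})\}=o(n^{4/3})$. Truncation completes the proof. ∎

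## References

Bártfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* **1**, 161-168.

Baxter, G. (1956). A strong limit theorem for Gaussian processes. *Proc. Amer. Math. Soc.* **7**, 522-527.

Beck, J. (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* **70**, 289-306.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* **178**, 827-860.

Cai, L. and Hu, Q. (2024). From sparse to dense functional data: phase transitions from a simultaneous inference perspective. arXiv preprint.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330-2355.

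Cao, G., Yang, L. and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. *J. Nonparametric Statist.* **24**, 359-377.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Cattaneo, M. D. and Yu, R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

Chatterjee, S. (2012). A new approach to strong embeddings. *Probab. Theory Related Fields* **152**, 231-264.

Dedecker, J., Merlevède, F. and Rio, E. (2014). Strong approximation of the empirical distribution function for absolutely regular sequences in $R^d$. *Electron. J. Probab.* **19**, no. 9, 1-56.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23**, 103-111.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286-295.

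Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111-131.

Lou, Z. and Wu, W. B. (preprint). Simultaneous inference for mean curves of functional and longitudinal data: a unified theory. *Statist. Sinica*, doi:10.5705/ss.202022.0358.

Ma, S., Yang, L. and Carroll, R. J. (2012). A simultaneous confidence band for sparse longitudinal regression. *Statist. Sinica* **22**, 95-122.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* **3**, 1-18.

Rio, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98**, 21-45.

Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed (in Russian). *Trudy Inst. Mat. (Novosibirsk)* **3**, 4-49.

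Sakhanenko, A. I. (1985). Estimates in an invariance principle (in Russian). *Trudy Inst. Mat. (Novosibirsk)* **5**, 27-44.

Villani, C. (2009). *Optimal Transport: Old and New.* Springer, Berlin.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281-2321.

Zheng, S., Yang, L. and Härdle, W. K. (2014). A smooth simultaneous confidence corridor for the mean of sparse functional data. *J. Amer. Statist. Assoc.* **109**, 661-673.
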